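# The Error Exponent Sets the Worst-Case Price of Private Distribution Learning (tight bounds for regular learning curves)

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Throughout, $\mathcal X$ is a standard Borel space, such as a countable set, and $\Delta(\mathcal X)$ is its set of probability measures. We write TV for total variation distance, and all logarithms are natural. Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$, and vice versa. An algorithm is $(\varepsilon,\delta)$-differentially private (DP) if its output laws are $(\varepsilon,\delta)$-close on any two datasets that differ in one entry.

**Definition 1.1.** A class $\mathcal Q\subseteq\Delta(\mathcal X)$ is *learnable with sample complexity $m$* if for all $\alpha,\beta\in(0,1)$ some measurable learner $L:\mathcal X^{m(\alpha,\beta)}\to\Delta(\mathcal X)$ has *error $\alpha$ and failure probability $\beta$*, meaning that
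$$\Pr_{S\sim p^{m(\alpha,\beta)}}[\mathrm{TV}(L(S),p)\ge\alpha]\le\beta\qquad\text{for all }p\in\mathcal Q.$$
Since a learner may ignore samples, we adopt the convention $m(\alpha,\beta)\ge\log(1/\beta)$.

Every learnable class is privately learnable. This conjecture of Ashtiani [Ash22] is proved for countable domains in [Note]. Afzali, Ashtiani, Bie, Kamath, Liu, Mouzakis, and Singhal [AAB⁺26] prove it for standard Borel spaces, with the best general bound we know of:
$$n=O\!\left(m\!\left(\frac1{512\,m(\alpha/3,1/32)},\frac1{16}\right)\frac{\log(4/\delta)\log(4/\beta)}{\varepsilon}\right).\tag{1}$$
This bound composes the learning curve with itself. A curve that is linear in a dimension $d$ can become cubic, and an exponential curve becomes doubly exponential. Bun, Kamath, Mouzakis, and Singhal [BKMS24] showed that learnability at the target error alone is not enough for privacy. This leaves the question of how small an error one really needs.

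We show that the scale $1/m(\alpha)$ in (1) can be replaced by the *error exponent* $t/m(\alpha,e^{-t})$, for any $t$, up to constants.

**Theorem 1.2.** *Let $\mathcal Q\subseteq\Delta(\mathcal X)$ be learnable with sample complexity $m$. Let $\alpha\in(0,1)$, $\varepsilon\in(0,1]$ and $\beta,\delta\in(0,\frac12]$. For any integer $t\ge1$, put*
$$\ell=m\!\left(\frac\alpha5,e^{-500t}\right),\qquad \eta=\frac{t}{10^6\,\ell},\qquad b=m\!\left(\eta,e^{-500t}\right).$$
*Then $\mathcal Q$ has an $(\varepsilon,\delta)$-DP learner with error $\alpha$, failure probability $\beta$, and sample size*
$$n=O\!\left((b+\ell)\,\frac{\log(t/\beta\delta)}{\varepsilon}\right).$$

The term $\ell$ is at most $b$ when $m$ is monotone and $\eta\le\alpha/5$. Taking $t=1$ then gives (1), up to the constants inside $m$, with the product of logarithms replaced by their sum. The main gain comes from large $t$. To quantify it, we separate the cost of accuracy from the cost of confidence.

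**Definition 1.3.** A *regular learning curve* is a function
$$M(\gamma,\beta)=\frac{d(\gamma)+\log(1/\beta)}{r(\gamma)},\qquad \gamma,\beta\in(0,1),$$
where $d(\gamma)\ge1$ is nonincreasing and $r(\gamma)/\gamma\in(0,1]$ is nondecreasing. We call $r$ its *error exponent* and write $M_0=d/r$.

For every regular curve, the worst-case private sample complexity is $M_0(r(\alpha))\log(1/\delta)/\varepsilon$, in the following sense.

**Theorem 1.4.** *Let $M$ be a regular learning curve and $\varepsilon\in(0,1]$.*

*(a) Let $\mathcal Q$ be learnable with sample complexity $\lceil4M\rceil$. For all $\alpha\in(0,1)$ and $\beta,\delta\in(0,\frac12]$, it has an $(\varepsilon,\delta)$-DP learner with error $\alpha$, failure probability $\beta$, and*
$$n=O\!\left(M_0\big(10^{-10}\,r(\alpha/5)\big)\,\frac{\log(d(\alpha/5)/\beta\delta)}{\varepsilon}\right).$$

*(b) There is a class on a countable domain, learnable with sample complexity $\lceil4M\rceil$, with the following property. Let $\alpha\in(0,\frac1{100}]$ be rational, let $H=M_0(r(50\alpha))$, and let $0<\delta\le(\varepsilon/(1000H))^2$. Then every $(\varepsilon,\delta)$-DP learner with error $\alpha$ and failure probability $\frac13$ has*
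$$n\ge \frac{H\log(1/\delta)}{300\,\varepsilon}.$$

Suppose that $\delta$ is as small as in (b), that $\delta\le1/d(\alpha/5)$, and that $\beta\in[\delta,\frac13]$. Then the two bounds differ only by universal constants, in front and inside $M_0$ and $r$. The table gives examples for constant $\beta$, omitting constants and the common factor $\log(1/\delta)/\varepsilon$.

| $d(\gamma)$ | $r(\gamma)$ | Non-private | Bound (1) | Tight bound |
|---|---|---|---|---|
| $d$ | $\gamma^2$ | $d/\alpha^2$ | $d^3/\alpha^4$ | $d/\alpha^4$ |
| $\gamma^{-s}$, $s>0$ fixed | $\gamma^2$ | $\alpha^{-(s+2)}$ | $\alpha^{-(s+2)^2}$ | $\alpha^{-2(s+2)}$ |
| $e^{1/\gamma}$ | $\gamma^2$ | $e^{\Theta(1/\alpha)}$ | $\exp(e^{\Theta(1/\alpha)})$ | $e^{\Theta(1/\alpha^2)}$ |
| $1$ | $\gamma^2/d$ | $d/\alpha^2$ | $d^3/\alpha^4$ | $d^3/\alpha^4$ |
| $1$ | $\gamma e^{-1/\gamma}$ | $e^{\Theta(1/\alpha)}$ | $\exp(e^{\Theta(1/\alpha)})$ | $\exp(e^{\Theta(1/\alpha)})$ |

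The first three rows have the exponent $\gamma^2$ that is typical of minimum-distance estimators [DL01]. There the improvement on (1) is polynomial or exponential. The last two rows show that when confidence is expensive, the cubic and doubly exponential blow-ups cannot be avoided.

## 2 A non-private-to-private conversion that tolerates disagreement

---

**Algorithm 1** Private learner $A$

**Input:** A sample $S$. A learner $L_1$ with $b$ samples and error $\eta$, and a learner $L_2$ with $\ell$ samples and error $\alpha/5$, each with failure probability $e^{-500t}$.

**Output:** A distribution.

1. Split $S$ into $K=10\kappa$ blocks of size $s=3b+\ell$.
2. For each block $i$ and each $b$-subset $T\subseteq[s]$, let $q_{i,T}$ be the output of $L_1$ on the positions $T$ of block $i$.
3. For each block $i$, let $g_i$ be the output of $L_2$ on its first $\ell$ entries.
4. **repeat**, with fresh randomness:
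   - (a) Draw coupled synthetic datasets $Z_{i,T}$ from the $q_{i,T}$, as in Fact 2.1.
   - (b) Set $Z=\mathrm{Consensus}((Z_{i,T})_{i,T})$ and $q=\mathrm{Decode}(Z)$.
   - (c) If $\mathrm{Test}\big(|\{i:\mathrm{TV}(q,g_i)<4\alpha/5\}|-\kappa\big)$ passes, **return** $q$.
   - (d) Otherwise, with probability $\beta/2$, **return** a fixed default distribution.

---

### 2.1 Approach

Algorithm 1 is the learner of Theorem 1.2. Its remaining parameters are
$$\varepsilon_0=\frac\varepsilon6,\qquad\delta_0=\frac{\beta\delta}{16},\qquad\kappa=\left\lceil\frac{100}{\varepsilon_0}\log\frac{3200t}{\delta_0}\right\rceil,\qquad\theta=2^{-6t}.$$

As in [Note, AAB⁺26], we turn non-private hypotheses into coupled synthetic datasets, release one dataset privately, and learn from it. Those works need the synthetic datasets to be identical, which forces $\eta\lesssim1/\ell$. We let them differ in $t$ points, so that $\eta\approx t/\ell$ suffices.

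We use the Poisson coupling of Angel and Spinka [AS19], keeping all points up to a fixed time. As in [AAB⁺26], the dominating measure may depend on the hypotheses. A synthetic dataset is a finite subset of $\Omega=\mathcal X\times[0,1]$. The second coordinate is a tag that makes the points distinct and orders them.

**Fact 2.1 (Poisson coupling).** *To each finite family $(q_a)$ in $\Delta(\mathcal X)$ one can assign a joint law of finite sets $Z_a\subseteq\Omega$ such that:*

1. *$|Z_a|\sim\mathrm{Poisson}(8\ell)$, and given $|Z_a|$, its $\mathcal X$-coordinates in tag order are i.i.d. from $q_a$;*
2. *$|Z_a\triangle Z_{a'}|\sim\mathrm{Poisson}(16\ell\,\mathrm{TV}(q_a,q_{a'}))$;*
3. *the law assigned to a subfamily is the corresponding marginal.*

*Proof.* Let $f_a$ be the density of $q_a$ with respect to a finite dominating measure $\mu$. Draw a Poisson process on $\mathcal X\times[0,1]\times[0,\infty)$ with intensity $8\ell\,\mu\otimes\mathrm{Leb}\otimes\mathrm{Leb}$. Let $Z_a$ consist of the pairs $(x,u)$ from points $(x,u,y)$ with $y<f_a(x)$. This gives the first two properties.

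For each nonempty index set $I$, consider the points that lie in $Z_a$ exactly for $a\in I$. These form independent Poisson processes on $\Omega$, with intensities
$$8\ell\,\Big(\min_{a\in I}f_a-\max_{a\notin I}f_a\Big)_+\,\mu\otimes\mathrm{Leb},$$
where an empty maximum is $0$. The intensities do not depend on $\mu$. We may therefore use one $\mu$ for a family and all its subfamilies, which gives the third property. $\square$

The joint law is measurable in $(q_a)$, because on a standard Borel space the densities with respect to $\sum_aq_a$ can be chosen jointly measurable.

**Fact 2.2 (Noise).**

1. *For an integer $R$, let $\mathrm{Test}(R)$ pass if $R+\xi>\kappa$, where $\xi$ is supported on $\{1-\kappa,\dots,\kappa-1\}$ with probabilities proportional to $e^{-\varepsilon_0|\xi|}$. It always passes if $R\ge2\kappa$ and never passes if $R\le1$. Its laws at $R$ and $R+1$ are $(\varepsilon_0,\delta_0)$-close.*
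2. *(Gaussian mechanism, [DR14, Theorem A.1].) If $\|v-v'\|_2\le\Delta$ and $\sigma>\Delta\sqrt{2\log(1.25/\delta')}/\varepsilon_0$, then $\mathcal N(v,\sigma^2I)$ and $\mathcal N(v',\sigma^2I)$ are $(\varepsilon_0,\delta')$-close.*

For the first part, the probabilities of $R+\xi$ and $R+1+\xi$ are within a factor $e^{\varepsilon_0}$ on their common support. Each has mass at most $e^{-\varepsilon_0(\kappa-1)}\le\delta_0$ outside it.

The main difficulty is to aggregate datasets that disagree in $t$ points without paying a power of $t$ in the number of blocks. This is why we run $L_1$ on all $b$-subsets of each block.

A *table* is a family $(Z_{i,T})$ of finite subsets of $\Omega$, indexed by $i\in[K]$ and the $b$-subsets $T\subseteq[s]$. Two tables are *adjacent* if, for some block $i$ and position $e\in[s]$, they differ only at entries $(i,T)$ with $e\in T$. Block $i$ *endorses* a finite set $U$ if $|Z_{i,T}\triangle U|>t$ for at most a $\theta$ fraction of the sets $T$.

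**Lemma 2.3 (Consensus).** *There is a randomized map $\mathrm{Consensus}$, from tables to finite subsets of $\Omega$, with the following properties.*

1. *Its laws on adjacent tables are $(2\varepsilon_0,2\delta_0)$-close.*
2. *If at least $9K/10$ blocks endorse $Z_*$, its output $Z$ always satisfies $|Z\triangle Z_*|\le200t$.*

The released dataset is thus a true sample with $O(t)$ arbitrary edits. A learner with failure probability $e^{-500t}$ can be made to withstand them.

**Lemma 2.4 (Decoding).** *There is a map $\mathrm{Decode}$, from finite subsets of $\Omega$ to $\Delta(\mathcal X)$, with the following property. Let $Z_*$ be drawn from $p\in\mathcal Q$ as in Fact 2.1. With probability at least $3/4$, every $Z$ with $|Z\triangle Z_*|\le200t$ satisfies $\mathrm{TV}(\mathrm{Decode}(Z),p)<3\alpha/5$.*

Together, the lemmas make one round succeed with constant probability. Steps 4(c) and 4(d) amplify this by the random stopping method of Liu and Talwar [LT19].

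### 2.2 Proof of the main result

*Proof of Theorem 1.2.* The sample size is $10\kappa(3b+\ell)$, as claimed. Let $S\sim p^n$ with $p\in\mathcal Q$.

**A good sample.** Call $(i,T)$ *accurate* if $\mathrm{TV}(q_{i,T},p)<\eta$. Call block $i$ *sound* if $\mathrm{TV}(g_i,p)<\alpha/5$ and at most a $\theta/2$ fraction of its pairs $(i,T)$ are inaccurate. By Markov's inequality, a block is unsound with probability at most $(1+2/\theta)e^{-500t}\le1/40$.

The blocks are independent. By Hoeffding's inequality, at most $K/20$ of them are unsound, except with probability $e^{-K/800}\le\beta/2$. Fix a sample for which this holds.

**One round.** By Fact 2.1(3), we may add $p$ to the family $(q_{i,T})$ for the analysis. Let $Z_*$ be its synthetic dataset. For an accurate pair, $|Z_{i,T}\triangle Z_*|$ is Poisson with mean at most $16\ell\eta\le e^{-11}t$. By the Chernoff bound it exceeds $t$ with probability at most $(e\cdot e^{-11})^t=e^{-10t}$.

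Call a block *unlucky* if more than a $\theta/2$ fraction of its pairs are accurate and have $|Z_{i,T}\triangle Z_*|>t$. Two applications of Markov's inequality give
$$\Pr[\text{more than }K/20\text{ blocks are unlucky}]\le20\cdot\frac{2e^{-10t}}{\theta}<\frac18.$$
A sound block that is not unlucky endorses $Z_*$. By Lemmas 2.3 and 2.4, we get $\mathrm{TV}(q,p)<3\alpha/5$ with probability at least $1-\frac18-\frac14>\frac12$.

**Stopping.** If $\mathrm{TV}(q,p)<3\alpha/5$, step 4(c) counts every sound block, so the test passes. If $\mathrm{TV}(q,p)\ge\alpha$, it counts no sound block, so the test fails. The algorithm can therefore err only by stopping in step 4(d).

If a round passes with probability $a\ge\frac12$, the probability of stopping there is at most $\sum_{j\ge1}(1-a)^j\beta/2\le\beta/2$. The total failure probability is at most $\beta$.

**Privacy of one round.** Let $S,S'$ be arbitrary datasets that differ only at position $e$ of block $i$. Their hypotheses in step 2 agree except at the pairs $(i,T)$ with $e\in T$. Apply Fact 2.1 to the union of the two families. This couples the two tables so that they are always adjacent. By Lemma 2.3, averaged over the coupling, $Z$ is $(2\varepsilon_0,2\delta_0)$-DP, and hence so is $q$.

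For each fixed $q$, the count in step 4(c) changes by at most one. Define the result of a round to be $q$ if the test passes, and a symbol $*$ otherwise. By composition, its laws $P,P'$ under $S,S'$ are $(\varepsilon/2,3\delta_0)$-close.

**Privacy of the loop.** Regard step 4(d) as returning $*$. Let $f(*)=\beta/2$, and let $f=1$ elsewhere. Summing a geometric series, the final output lies in an event $E$ with probability $\mathbb E_P[f\mathbf 1_E]/\mathbb E_P[f]$.

Both $f$ and $f\mathbf 1_E$ take values in $[0,1]$, so their expectations obey the same inequalities as probabilities of events. Since $\mathbb E_P[f]\ge\beta/2$,
$$\frac{\mathbb E_P[f\mathbf 1_E]}{\mathbb E_P[f]}\le e^{\varepsilon/2}\,\frac{\mathbb E_{P'}[f]}{\mathbb E_P[f]}\cdot\frac{\mathbb E_{P'}[f\mathbf 1_E]}{\mathbb E_{P'}[f]}+\frac{6\delta_0}\beta,\qquad \frac{\mathbb E_{P'}[f]}{\mathbb E_P[f]}\le e^{\varepsilon/2}+\frac{6\delta_0}\beta.$$
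The algorithm is therefore $(\varepsilon,\,6(1+e^{1/2})\delta_0/\beta)$-DP, and $6(1+e^{1/2})\delta_0/\beta\le\delta$. $\square$

The same proof covers randomized learners, with an independent seed for each call.

### 2.3 Proofs of the lemmas

Both proofs use the inequality
$$\binom{u-j}{v}\ge2^{-j}\binom uv\qquad\text{for }u\ge2v+j.\tag{2}$$
It follows by iterating $\binom{u-1}{v}=(1-v/u)\binom uv$. Recall also that $b,\ell\ge500t$ by our convention on $m$.

We need one standard property of smallest enclosing balls.

**Fact 2.5.** *A nonempty bounded set $F$ in a Hilbert space has a unique smallest enclosing ball, with center $c(F)$ and radius $\mathrm{rad}(F)$. If $F\subseteq G$ and $G$ is bounded, then*
$$\|c(F)-c(G)\|^2\le\mathrm{rad}(G)^2-\mathrm{rad}(F)^2.$$

*Proof.* The function $\varphi(z)=\sup_{a\in F}\|a-z\|^2$ is continuous, and $\varphi(z)-\|z\|^2$ is convex. So $\varphi$ has a unique minimizer $c(F)$, and $\varphi(z)\ge\mathrm{rad}(F)^2+\|z-c(F)\|^2$ for all $z$. Take $z=c(G)$, for which $\varphi(z)\le\mathrm{rad}(G)^2$. $\square$

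*Proof of Lemma 2.3.* Identify each finite set with its indicator vector in $\ell_2(\Omega)$, so that $\|U-U'\|^2=|U\triangle U'|$.

**Nested families.** For a block $i$ and $0\le j\le t+1$, let $F_{i,j}$ consist of the finite sets $U\subseteq\Omega$ for which some $D\subseteq[s]$ with $|D|\le j$ satisfies
$$\Pr_T\big[T\cap D=\emptyset\text{ and }|Z_{i,T}\triangle U|>t\big]\le\theta.$$
Here $T$ is a uniformly random $b$-subset of $[s]$. The families increase with $j$, and $F_{i,0}$ consists of the sets that block $i$ endorses.

We use primes for the objects defined by an adjacent table. Adding the changed position to $D$ shows that
$$F_{i,j-1}\subseteq F'_{i,j}\subseteq F_{i,j+1}\qquad(1\le j\le t).\tag{3}$$

Let $U_1,U_2\in F_{i,t+1}$ have witnesses $D_1,D_2$. Then $|D_1\cup D_2|\le4t$, and $s\ge2b+4t$. By (2), $T$ avoids $D_1\cup D_2$ with probability at least $2^{-4t}>2\theta$. Some $Z_{i,T}$ therefore differs from each of $U_1,U_2$ in at most $t$ points, so $\|U_1-U_2\|^2\le2t$. Thus, for every table,
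$$\mathrm{rad}(F_{i,j})^2\le2t\quad\text{whenever }F_{i,j}\ne\emptyset.\tag{4}$$

Put $c_{i,j}=c(F_{i,j})$, or $c_{i,j}=0$ if the family is empty. Clipping coordinates to $[0,1]$ does not increase the distance to any indicator vector. By uniqueness, $c_{i,j}$ takes values in $[0,1]$.

Also by uniqueness, $c_{i,j}$ is invariant under permutations of the infinitely many points outside $\bigcup_TZ_{i,T}$, so it vanishes on them. Its other values depend only on the finite pattern of incidences between points and sets. In particular, they are measurable functions of the table.

**The mechanism.** Define
$$V=\sum_{i=1}^K\frac1t\sum_{j=1}^tc_{i,j},\qquad W_u=\{\omega:4\kappa-u<V(\omega)<6\kappa+u\}\quad(1\le u\le2\kappa).$$
Let $R$ be the largest integer $u\in[2\kappa]$ with $|W_u|\le200t$, or $0$ if there is none. If $\mathrm{Test}(R)$ fails, output $\emptyset$. Otherwise *release* the set of all $\omega$ such that
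$$V(\omega)\ge6\kappa,\qquad\text{or}\qquad4\kappa<V(\omega)<6\kappa\ \text{ and }\ V(\omega)+\zeta_\omega>5\kappa.$$
Here the $\zeta_\omega$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma=50\sqrt{\log(3/\delta_0)}/\varepsilon_0$. Only finitely many are needed.

**Accuracy.** If block $i$ endorses $Z_*$, then $Z_*\in F_{i,j}$ for every $j$. By (4), $\|c_{i,j}-Z_*\|^2\le2t$. Let $v$ be the average of $c_{i,j}$ over the endorsing blocks and $j\in[t]$. Then $\|v-Z_*\|^2\le2t$, so at most $200t$ coordinates of $v-Z_*$ exceed $1/10$ in absolute value.

At most a tenth of the blocks fail to endorse $Z_*$, so $|V/K-v|\le1/10$ everywhere. Apart from those $200t$ coordinates, we therefore have $V\ge8\kappa$ on $Z_*$ and $V\le2\kappa$ off $Z_*$. Hence $R=2\kappa$, the test passes, and the release differs from $Z_*$ in at most $200t$ points.

**Sensitivity.** Consider adjacent tables, and drop the index of the block in which they differ. Clearly $\|V-V'\|_\infty\le1$. We claim that every $W\subseteq\Omega$ with $|W|\le200t$ satisfies
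$$\|(V-V')|_W\|_2\le33.\tag{5}$$

Let $J=\{j\in[t]:F_{j-1}\ne\emptyset\}$. For $j\in J$, put $\Gamma_j=\mathrm{rad}(F_{j+1})^2-\mathrm{rad}(F_{j-1})^2$. By (3), both $F_j$ and $F'_j$ lie between $F_{j-1}$ and $F_{j+1}$. Fact 2.5 then places both $c_j$ and $c'_j$ within $\sqrt{\Gamma_j}$ of $c_{j+1}$.

The $\Gamma_j$ telescope, so (4) gives $\sum_{j\in J}\Gamma_j\le4t$. By Cauchy–Schwarz,
$$\frac1t\sum_{j\in J}\|c_j-c'_j\|\le\frac2t\sqrt{t\cdot4t}=4.$$
If $F_{j+1}=\emptyset$, then $c_j=c'_j=0$. This leaves at most two indices $j$, those with $F_{j-1}=\emptyset\ne F_{j+1}$. Each contributes at most $\sqrt{|W|}/t\le\sqrt{200}$ to the norm on $W$. Since $4+2\sqrt{200}<33$, (5) follows.

**Privacy.** The bound $\|V-V'\|_\infty\le1$ gives $W'_{u-1}\subseteq W_u$ and $W_{u-1}\subseteq W'_u$ for $2\le u\le2\kappa$. So $|R-R'|\le1$, and the two tests are $(\varepsilon_0,\delta_0)$-close. If $R=0$, both tests always fail and we are done.

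Otherwise $W=W_1$ has at most $200t$ elements. Outside $W$, the two releases make the same deterministic decisions. Modify both releases so that, on all of $W$, they keep exactly the points whose noisy vote exceeds $5\kappa$. By (5) and Fact 2.2, the modified releases are $(\varepsilon_0,\delta_0/2)$-close.

A modified release differs from the original only if $|\zeta_\omega|\ge\kappa$ for some $\omega\in W$. This has probability at most $400t\,e^{-\kappa^2/2\sigma^2}\le\delta_0/8$. Since $\delta_0/2+(1+e^{\varepsilon_0})\delta_0/8\le\delta_0$, the original releases are $(\varepsilon_0,\delta_0)$-close. Composing with the test completes the proof. $\square$

*Proof of Lemma 2.4.* Put $h=200t$. For an $\ell$-element set $Y\subseteq\Omega$, let $q_Y$ be the output of $L_2$ on its $\mathcal X$-coordinates in tag order, breaking ties by a fixed Borel order on $\mathcal X$.

Given $Z$ with $|Z|\ge\ell+2h$, let $\tau=\frac13\binom{|Z|-2h}{\ell}$. Search, in a fixed order, for a set $D\subseteq Z$ with $|D|\le h$ and an $\ell$-subset $Y_0\subseteq Z$ such that
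$$\big|\{Y\subseteq Z\setminus D:\ |Y|=\ell,\ \mathrm{TV}(q_Y,q_{Y_0})\ge2\alpha/5\}\big|\le\tau.\tag{6}$$
Output $q_{Y_0}$. If $Z$ is too small or the search fails, output a default distribution.

Call an $\ell$-subset $Y\subseteq Z_*$ *bad* if $\mathrm{TV}(q_Y,p)\ge\alpha/5$. Consider the event that $|Z_*|\ge4\ell$ and at most a $2^{-3h}/3$ fraction of the $\ell$-subsets of $Z_*$ are bad. By the Poisson lower tail, Fact 2.1(1), and Markov's inequality, this event fails with probability at most
$$e^{-\ell}+3\cdot2^{600t}e^{-500t}<\tfrac14.$$

Assume the event, and let $|Z\triangle Z_*|\le h$. Then $|Z|-2h\ge|Z_*|-3h$ and $|Z_*|\ge2\ell+3h$. By (2), there are at most $\tau$ bad sets, and $\tau>0$.

The search succeeds. Indeed, take $D=Z\setminus Z_*$. The set $Z\cap Z_*$ has at least $3\tau$ subsets of size $\ell$, so we can choose $Y_0$ among them that is not bad. Every set counted in (6) is then bad, so (6) holds.

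Now let $(D,Y_0)$ be any solution of (6). The set $(Z\cap Z_*)\setminus D$ has at least $|Z|-2h$ points, and so at least $3\tau$ subsets of size $\ell$. At most $\tau$ of these are bad, and at most $\tau$ are counted in (6). Any remaining $Y$ gives
$$\mathrm{TV}(q_{Y_0},p)\le\mathrm{TV}(q_{Y_0},q_Y)+\mathrm{TV}(q_Y,p)<3\alpha/5.\qquad\square$$

## 3 Optimality for regular learning curves

### 3.1 Approach

The hard class builds on the trapdoor construction of [BKMS24], in which a light component reveals a heavy component that is hard to learn by itself. Their class is not learnable at small error. Our light component consists of finitely many nearly identical *keys*, which keeps the class learnable at every error.

The total weight of the keys is set by the error exponent, and their number is as large as the learning curve permits. A non-private learner needs to see only one key to reach moderate error. A fingerprinting argument shows that a private learner needs enough data to see each key about $\log(1/\delta)/\varepsilon$ times.

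### 3.2 Proof of the matching bounds

*Proof of Theorem 1.4.* Definition 1.3 implies that $r$ is nondecreasing, that $r(\gamma)\le\gamma$, and that $\gamma M_0(\gamma)$ is nonincreasing and at least $1$.

**Part (a).** Apply Theorem 1.2 with $m=\lceil4M\rceil$ and $t=\lceil d(\alpha/5)\rceil$. Then
$$\frac{2000t}{r(\alpha/5)}\le\ell\le\frac{2005t}{r(\alpha/5)}.$$
So $\eta_0:=10^{-10}r(\alpha/5)\le\eta\le\alpha/5$, and $t\le2d(\eta_0)$. Both $\ell$ and $b$ are therefore at most $\lceil4M(\eta_0,e^{-500t})\rceil=O(M_0(\eta_0))$.

**The class for part (b).** We construct a class for each rational $\alpha\le1/100$. The final class is their union on disjoint copies of their domains. One sample identifies the copy, so the union obeys the same bound on sample complexity.

Fix $\alpha$, and set
$$\rho=r(50\alpha),\qquad w=\rho/2,\qquad a=20\alpha,\qquad k=\lceil\rho H\rceil.$$
Then $w\le1/4$ and $a+w<50\alpha$. Since $\rho H\ge1$, we also have $2H\le k/w\le4H$.

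The domain is the disjoint union of a point $\bot$, the *keys* $[k]\times\bigcup_{N\ge1}\{\pm1\}^N$, and the *entries* $\mathbb N\times\{\pm1\}$. For $v\in\{\pm1\}^N$, let $h_v$ be uniform on the entries $(j,v_j)$, $j\in[N]$. For a matrix $x\in\{\pm1\}^{k\times N}$ with rows $x_i$, and a nonempty $I\subseteq[k]$, define
$$p_{x,I}=(1-a-w)\,\mathbf 1_\bot+\frac1{|I|}\sum_{i\in I}\big(w\,\mathbf 1_{(i,x_i)}+a\,h_{x_i}\big),\qquad p_x=p_{x,[k]},$$
where $\mathbf 1_z$ is the point mass at $z$. The class consists of all $p_x$, over all $N$, for which every two rows of $x$ differ in at most $wN$ coordinates.

**Non-private learning.** Let $I$ be the set of indices of the observed keys. Output $p_{x,I}$, which those keys determine, or $\mathbf 1_\bot$ if $I=\emptyset$.

If $I=\emptyset$, the error is $a+w<50\alpha$. Otherwise, put $\phi=1-|I|/k<1$. Since $\mathrm{TV}(h_{x_i},h_{x_{i'}})\le w$, the error is at most $w\phi+aw\phi\le\rho\phi$. For a target error $\gamma$ and sample size $n$, there are three cases.

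- If $\gamma\ge50\alpha$, the learner never fails.
- If $\rho\le\gamma<50\alpha$, it fails only when $I=\emptyset$. This has probability at most $e^{-n\rho/2}\le e^{-nr(\gamma)/2}$.
- If $\gamma<\rho$, it fails only if it misses a set of keys of total mass at least $w\gamma/\rho=\gamma/2$. This has probability at most $2^ke^{-n\gamma/2}$. Here $k\le2\rho M_0(\rho)\le2\gamma M_0(\gamma)$.

In each case $n\ge4M(\gamma,\beta)$ makes the failure probability at most $\beta$.

**A random instance.** Put $G=\log(1/\delta)/(4\varepsilon)$. Suppose that a private learner as in (b) uses
$$n<\frac{H\log(1/\delta)}{300\,\varepsilon}\le e^{-5}\,G\,\frac kw\tag{7}$$
samples. We keep these parameters fixed and let $N\to\infty$.

Let $\Lambda=20/w$. Draw $\lambda_1,\dots,\lambda_N$ independently with density $\psi(\lambda)=e^{-|\lambda|/\Lambda}/(2\Lambda)$, and put $z_j=\operatorname{sign}\lambda_j$. Given these, draw independent $x_{ij}\in\{\pm1\}$ with mean $\tanh\lambda_j$. Then
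$$\Pr[x_{ij}\ne z_j]\le\mathbb E\,e^{-2|\lambda_j|}=\frac1{1+2\Lambda}<\frac w{40}.$$
With probability $1-o(1)$, every row differs from $z$ in at most $wN/20$ coordinates. On this event $p_x$ belongs to the class.

Run the learner on $S\sim p_x^n$ to obtain $q$. Let $y_j\in\{\pm1\}$ be the sign of $q(j,1)-q(j,-1)$, with ties broken as $+1$. Note that
$$p_x(j,1)-p_x(j,-1)=\frac a{Nk}\sum_ix_{ij}.$$
If the event above holds and $\mathrm{TV}(q,p_x)<\alpha$, then
$$\sum_{j=1}^N\Big|q(j,1)-q(j,-1)-\frac{az_j}N\Big|\le2\alpha+\frac{aw}{10}\le\frac a8.$$
Each $j$ with $y_j\ne z_j$ contributes at least $a/N$, so there are at most $N/8$ of them. This occurs with probability at least $\frac23-o(1)$. For large $N$, therefore,
$$\mathbb E\sum_jy_jz_j\ge\Big(\frac23\cdot\frac34-\frac13-o(1)\Big)N\ge\frac N8.\tag{8}$$

**Some key is traceable.** Let $U_i=\sum_jy_j(x_{ij}-\tanh\lambda_j)$ and $f_j(\lambda)=\mathbb E[y_j\mid\lambda_j=\lambda]$. The law of the output depends on $\lambda_j$ only through column $j$, whose probability is $\prod_ie^{\lambda_jx_{ij}}/(2\cosh\lambda_j)$. Differentiating gives
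$$f_j'(\lambda)=\mathbb E\Big[y_j\sum_i(x_{ij}-\tanh\lambda)\,\Big|\,\lambda_j=\lambda\Big].$$
The function $f_j$ is bounded, and $\psi'(\lambda)=-\operatorname{sign}(\lambda)\psi(\lambda)/\Lambda$. Integration by parts gives $\int f_j'\psi=\mathbb E[y_jz_j]/\Lambda$.

By (8), $\sum_i\mathbb EU_i\ge N/(8\Lambda)$. Fix $i$ with $\mathbb EU_i\ge N/(8\Lambda k)$, and put $u=N/(16\Lambda k)$. Since $U_i\le2N$,
$$\Pr[U_i>u]\ge\frac1{32\Lambda k}=\frac{w}{640k}\ge\frac1{2560H}.\tag{9}$$

**Privacy prevents tracing.** Generate $S$ from $n$ i.i.d. instructions that are independent of $(\lambda,x)$. Each instruction asks for $\bot$, for a key $(i',x_{i'})$, or for an entry $(j,x_{i'j})$. Form $S^\circ$ by replacing every copy of key $i$ with $\bot$. Define $y^\circ$ and $U_i^\circ$ by running the learner on $S^\circ$.

Condition on the instructions, on $\lambda$, on the other rows, on the at most $n$ entries of row $i$ that the instructions request, and on the learner's coins. This fixes $y^\circ$. The remaining variables $x_{ij}-\tanh\lambda_j$ are independent, with mean zero and variance at most one. By Chebyshev's inequality,
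$$\Pr[U_i^\circ>u]\le\frac{N}{(u-2n)^2}=o(1).$$

The number of copies of key $i$ is binomial with mean $nw/k$, which is at most $e^{-5}G$ by (7). By the Chernoff bound, it exceeds $G$ with probability at most $e^{-4G}\le\delta$.

When it does not exceed $G$, we apply group privacy conditionally on $\lambda$, $x$ and the instructions. This makes the learner's outputs on $S$ and $S^\circ$ $(\varepsilon G,\,e^{\varepsilon G}\delta/\varepsilon)$-close. Since $e^{\varepsilon G}=\delta^{-1/4}$,
$$\Pr[U_i>u]\le\delta+\delta^{-1/4}\cdot o(1)+\frac{\delta^{3/4}}\varepsilon\le\frac{2\delta^{3/4}}\varepsilon+o(1)\le\frac1{10^4H}+o(1).$$
The last step uses $\delta\le(\varepsilon/(1000H))^2$ and $\varepsilon\le1\le H$. For large $N$ this contradicts (9). $\square$

## 4 Discussion

The outline of the conversion is that of [Note, AAB⁺26]: subsample and aggregate [NRS07], couple the synthetic datasets, and learn again from the released one. Those works build on the use of correlated sampling for privacy in [GKM21, KKMV23]. The main new step here is Lemma 2.3. Averaging the centers of nested families gives each block constant $\ell_2$ sensitivity on the disputed points, although its synthetic datasets disagree in $t$ places.

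Several other tools are borrowed. Indexing families by the number of deleted records follows the shifted inverse mechanism [FDY22, LRSS25]. Steinke and Steinke [SS25] use a small failure probability to afford overlapping subsamples when estimating a real-valued statistic. The test before the release is an instance of propose-test-release [DL09], and thresholding Gaussian-noised counts is standard in private set union [GGK⁺20].

The lower bound combines the trapdoor idea of [BKMS24] with fingerprinting [BUV14, DSS⁺15], in its exponential-family form [KMS22]. Peter, Tsfadia, and Ullman [PTU24] showed that fingerprinting works for nearly identical rows. Obtaining a factor $\log(1/\delta)$ from group privacy follows Steinke and Ullman [SU16]. What we add is a class that is learnable at every error, fits a prescribed regular curve, and matches the upper bound.

Theorem 1.2 applies to every learnable class, but our algorithm takes exponential time and its constants are not optimized. Optimality is proved only for regular curves, for $\varepsilon\le1$, and for small $\delta\le\beta$. It is also a worst-case statement, and a particular class may need fewer samples than its curve suggests. The optimal bound for an arbitrary function $m(\alpha,\beta)$ remains open.
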